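\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{On the Convergence of Phantom Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the theorem behind the phantom gradient of Geng et al.: the Jacobian of a damped, unrolled contraction converges to the Jacobian of its equilibrium.
The usual proofs estimate the error made at each step and follow it through all later steps.
\emph{Does this error have to be followed at all?}
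We give a proof that 1) reads the unrolled Jacobian from the last step backwards, so that it converges term by term to the Neumann series; and 2) concludes with one geometric tail bound.
It uses no perturbation identity and no error recursion, and the only smoothness it needs is continuous differentiability.
We also give short proofs of the two companion theorems, with the optimal threshold in the ascent condition and a dimension-free bound for stochastic gradient descent.
\end{abstract}

\section{Introduction}
A deep equilibrium model \cite{bai} outputs the fixed point of a learned map, and its exact gradient involves the solution of a large linear system.
Geng, Zhang, Bai, Wang, and Lin \cite{geng} avoid this system by using a \emph{phantom gradient}, computed from finitely many damped unrolling steps or finitely many terms of a Neumann series.
They support the method with three theorems.
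Their Theorem~2 says that both constructions converge to the exact Jacobian.
Their Theorems~1 and~3 say that an accurate enough approximation yields an ascent direction and leads stochastic gradient descent (SGD) to an approximate stationary point.
We regard Theorem~2 as the main theorem, because it is the result used to meet the accuracy hypotheses of the other two.

This work gives a simpler proof of that theorem.
The original proof splits the error into three sums and compares long matrix products one factor at a time.
The shortest earlier argument known to us comes from automatic differentiation, where one derives a perturbed recursion for the error and then shows that its solution tends to zero; see \cite{gilbert,beck} and the recent account in \cite{curse}.
Neither computation is needed.
When the terms of the unrolled Jacobian are numbered from the output, the $j^{\text{th}}$ term is a product of $j+1$ convergent matrices, whatever the depth, and its limit can be read off.

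In summary, we obtain: 1) a proof of the main theorem in a few lines, for every initial point and every damping factor; 2) the ascent theorem with the threshold $\smin^2/\smax$ raised to $\smin$; and 3) the SGD theorem from one pathwise inequality.
Our theorems are numbered as in \cite{geng}, and none of the proofs uses a result of that paper.

\section{Method}

\subsection{Setting of Implicit Differentiation}
\label{sec:setting}
Fix an input and suppress it from the notation.
The equilibrium module is a differentiable map $\gF:\R^{d_h}\times\R^{d_\theta}\to\R^{d_h}$.
We keep the standing assumption of \cite{geng} that $\gF$ is $L$-Lipschitz in $h$ with $L<1$, and write $h^*$ for the unique solution of $h^*=\gF(h^*,\theta)$.
Vectors carry the Euclidean norm and matrices the operator norm.
Jacobians follow the convention $(\partial a/\partial b)_{ij}=\partial a_j/\partial b_i$.
Put
\[
  U=\left.\frac{\partial\gF}{\partial\theta}\right|_{h^*},
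  \qquad
  M=\left.\frac{\partial\gF}{\partial h}\right|_{h^*}.
\]
Since $\|M\|\le L<1$, the matrix $I-M$ has trivial kernel and is invertible.
The \emph{exact Jacobian} is
\begin{equation}
  A^*=U(I-M)^{-1},
  \label{eq:exact}
\end{equation}
which is the expression for $\partial h^*/\partial\theta$ given by implicit differentiation.
For a loss $\gL$ with gradient $v=\partial\gL/\partial h$ at $h^*$, the exact gradient is $g=A^*v$.
A phantom gradient is a vector $\hat g=Av$, where $A$ is a substitute for $A^*$.
The symbols are collected in Appendix~\ref{sec:symbols}.

\subsection{Motivation}
Backpropagation through $T$ steps produces a sum with one term for each step.
If we fix a step $t$ and let $T$ grow, its term acquires more and more factors and tends to zero.
These termwise limits say nothing about the sum.

Fix instead the \emph{distance} $j$ from the last step.
The corresponding term always has $j+1$ factors, and all of them are evaluated at points that approach $h^*$.
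It therefore tends to the $j^{\text{th}}$ term of the Neumann expansion of $A^*$.
Contraction makes the terms with large $j$ negligible, uniformly in $T$.
We now state the ascent condition (Sec.~\ref{sec:condition}), the main theorem (Sec.~\ref{sec:main}), and the SGD bound (Sec.~\ref{sec:sgd}).
Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Ascent Condition on the Phantom Gradient}
\label{sec:condition}
Let $\smin$ and $\smax$ be the minimum and maximum of $\|Uw\|$ over unit vectors $w\in\R^{d_h}$.

\begin{thm}
\label{thm:ascent}
If $v\ne0$ and
\begin{equation}
  \|A(I-M)-U\|<\smin,
  \label{eq:condition}
\end{equation}
then $\langle\hat g,g\rangle>0$.
In particular, this conclusion holds when the norm in \eqref{eq:condition} is less than $\smin^2/\smax$, which is the condition of \cite{geng}.
\end{thm}

\paragraph{Remark 1.}
The threshold is optimal.
Choose a unit vector $w$ with $\|Uw\|=\smin$, and set $A=U(I-ww^\top)(I-M)^{-1}$ and $v=(I-M)w$.
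Then the norm in \eqref{eq:condition} equals $\smin$, while $\hat g=0$.

\subsection{Limits of the Two Instantiations}
\label{sec:main}
Fix a damping factor $\lambda\in(0,1]$ and any initial point $h_0$, and iterate
\[
  h_{t+1}=\gF_\lambda(h_t,\theta),
  \qquad
  \gF_\lambda(h,\theta)=\lambda\gF(h,\theta)+(1-\lambda)h.
\]
Write
\[
  U_t=\left.\frac{\partial\gF}{\partial\theta}\right|_{h_t},
  \qquad
  B_t=\left.\frac{\partial\gF_\lambda}{\partial h}\right|_{h_t},
  \qquad
  B=\left.\frac{\partial\gF_\lambda}{\partial h}\right|_{h^*}=\lambda M+(1-\lambda)I.
\]
The unrolled Jacobian, given by the chain rule, and the truncated Neumann series are
\begin{equation}
  A_T=\frac{\partial h_T}{\partial\theta}=\lambda\sum_{t=0}^{T-1}U_tB_{t+1}\cdots B_{T-1},
  \qquad
  S_k=\lambda\sum_{j=0}^{k-1}B^j,
  \label{eq:instances}
\end{equation}
where an empty product is $I$.
The two phantom gradients of \cite{geng} take $A=A_k$ and $A=US_k$.

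\begin{thm}[Main theorem]
\label{thm:main}
Under the contraction assumption of Sec.~\ref{sec:setting}, for every $\lambda\in(0,1]$ and every $h_0$,
\begin{enumerate}
  \item[(i)] $S_k\to(I-M)^{-1}$ as $k\to\infty$; and
  \item[(ii)] if $\gF$ is continuously differentiable, then $\partial h_T/\partial\theta\to U(I-M)^{-1}$ as $T\to\infty$.
\end{enumerate}
\end{thm}

\subsection{Convergence of SGD}
\label{sec:sgd}
Let $\gR$ be the expected loss.
From a fixed $\theta_1$, SGD performs the updates $\theta_{n+1}=\theta_n-\eta_n\hat g_n$ with deterministic step sizes $\eta_n>0$.
Here $\hat g_n$ is the phantom gradient on the $n^{\text{th}}$ sample, and $g_n$ denotes the exact gradient on that sample.
We use $\ell$-smoothness in its usual form
\begin{equation}
  \gR(\theta')\le\gR(\theta)+\langle\nabla\gR(\theta),\theta'-\theta\rangle+\frac{\ell}{2}\|\theta'-\theta\|^2,
  \label{eq:smooth}
\end{equation}
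which holds whenever $\nabla\gR$ is $\ell$-Lipschitz.

\begin{thm}
\label{thm:sgd}
Let $\gR$ be $\ell$-smooth with $\Delta=\gR(\theta_1)-\inf\gR<\infty$.
Assume that for every $n$, almost surely,
\[
  \|\nabla\gR(\theta_n)\|\le G,
  \quad
  \E[g_n\mid\theta_n]=\nabla\gR(\theta_n),
  \quad
  \operatorname{tr}\operatorname{Cov}(g_n\mid\theta_n)\le s^2,
  \quad
  \|\hat g_n-g_n\|\le\epsilon.
\]
Then
\begin{equation}
  \E\left[\frac{\sum_{n=1}^N\eta_n\|\nabla\gR(\theta_n)\|^2}{\sum_{n=1}^N\eta_n}\right]
  \le G\epsilon+\frac{\Delta+\ell(G^2+s^2+\epsilon^2)\sum_{n=1}^N\eta_n^2}{\sum_{n=1}^N\eta_n}.
  \label{eq:sgd}
\end{equation}
If $a/\sqrt n\le\eta_n\le b/\sqrt n$ for constants $a,b>0$, the bound is $\gO(\epsilon+\log N/\sqrt N)$.
\end{thm}

\section{Comparison of Proofs}
\label{sec:comparison}
We address two questions: (1) Which steps of the original proof of Theorem~\ref{thm:main} disappear? (2) What is gained over the shortest earlier argument?
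All three proofs use the chain rule, the Neumann series, and the convergence $h_t\to h^*$, so we compare only what comes after these.

\paragraph{The Original Proof.}
In \cite{geng}, $A_T-A^*$ is divided into three sums.
Differences of matrix products are telescoped, two of the sums are divided again at a time depending on the tolerance, and an arithmetic-geometric series is evaluated.
Of this work, only a geometric tail bound remains in Appendix~\ref{sec:proof-main}.

\paragraph{The Error Recursion.}
Here is the shortest version we know of the standard argument.
One first rewrites \eqref{eq:exact} as the fixed-point equation $A^*=A^*B+\lambda U$.
Subtracting it from $A_{t+1}=A_tB_t+\lambda U_t$ and regrouping gives
\[
  A_{t+1}-A^*=(A_t-A^*)B_t+A^*(B_t-B)+\lambda(U_t-U).
\]
Thus $e_t=\|A_t-A^*\|$ satisfies $e_{t+1}\le\gamma e_t+\delta_t$ with $\gamma<1$ and $\delta_t\to0$.
A lemma on scalar sequences then gives $e_t\to0$.
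It is proved either by solving the inequality, or by showing that $e_t$ is bounded and taking upper limits.

Our proof needs neither the fixed-point equation for $A^*$, nor the perturbation identity, nor the recursive inequality.
It never forms the differences $B_t-B$ and $U_t-U$.
The one manipulation of $A_T$ is a change of summation index, and the passage to the limit is a triangle inequality, which we write out.
Table~\ref{tab:comparison} lists the steps.

\begin{table}[ht]
\centering
\caption{Steps used to prove Theorem~\ref{thm:main}(ii).}
\label{tab:comparison}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Proof} & \textbf{Algebra} & \textbf{Analysis}\\
\midrule
Geng et al.\ \cite{geng} & three-way split, telescoped products & five partial sums bounded\\
Error recursion & equation for $A^*$, perturbation identity & one-step bound, sequence lemma\\
This paper & change of index & termwise limits, one tail bound\\
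\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Differentiation of Iterative Processes.}
The convergence of unrolled derivatives is older than implicit models.
It was studied by Gilbert \cite{gilbert} and Beck \cite{beck}, and for the reverse mode by Christianson \cite{christianson}.
It can also be derived from the fiber contraction theorem of Hirsch and Pugh \cite{hirsch}, in which case the limit argument is inside the cited theorem.
Later work covers nonsmooth maps \cite{bolte} and time-varying updates \cite[Theorem~5]{varying}.
Mehmood, Knoll, and Ochs \cite[Sec.~2.1]{curse} use the error recursion to obtain explicit rates when the derivative of $\gF$ is Lipschitz.

\paragraph{Truncated Backpropagation.}
The work closest to our argument is that of Shaban et al.\ \cite[Secs.~3.1 and~3.3]{shaban}.
For an inner gradient descent, they bound the contribution of all but the last few steps geometrically, and they identify these last steps, in the limit, with the leading Neumann terms.
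Both ingredients of our proof are thus present in their paper.
The identification at an equilibrium also appears in \cite{liao,lorraine}, and a general form of the tail bound is \cite[Lemma~A.1]{pethick}.
Our point is that these two observations already prove Theorem~\ref{thm:main} in full.
The exchange of limit and sum that joins them is the classical argument for Tannery's theorem \cite{bromwich}, that is, dominated convergence for series.
Reading an iteration backwards is likewise a familiar device for random affine recursions \cite{diaconis}.

\paragraph{Optimization with Inexact Gradients.}
Fung et al.\ \cite{jfb} prove a descent theorem for the one-step gradient under rank and conditioning assumptions.
Our proof of Theorem~\ref{thm:ascent} keeps the substitution $w=(I-M)^{-1}v$ from \cite{geng} and combines it with the standard test $\|\hat g-g\|<\|g\|$.
A bound of the form in Theorem~\ref{thm:sgd} already appears in \cite[Sec.~3.2]{shaban}.
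We prove it by the descent argument of Ghadimi and Lan \cite{ghadimi}, removing the bias before any expectation is taken.
This avoids the covariance calculation in \cite{geng}, and with it the term $d_\theta\epsilon^2$ in the constant.
For small constant step sizes, Ajalloeian and Stich \cite{ajalloeian} obtain an error floor of order $\epsilon^2$ without assuming bounded gradients.

\section{Limitation and Future Work}
Our claim to a simpler proof than the best earlier one concerns Theorem~\ref{thm:main}.
The saving is large relative to \cite{geng} and smaller relative to the error recursion, which is already short.
We have not seen the reversed-sum proof written out for this theorem, but its tools are classical and it may be folklore.
The proofs of Theorems~\ref{thm:ascent} and~\ref{thm:sgd} are streamlined forms of standard arguments.

Like the original, Theorem~\ref{thm:main}(ii) concerns one parameter value and one input, and it gives no rate.
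Choosing a single depth for a whole training run requires uniform control over both, which we do not pursue.

\section{Conclusion}
Numbered from the last step, the terms of the unrolled Jacobian converge to the terms of the Neumann expansion and are dominated by a geometric sequence.
This proves the convergence theorem for phantom gradients under its original hypotheses, with no analysis of error propagation.

\appendix

\section{Table of Symbols}
\label{sec:symbols}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$h^*$, $h_t$ & Equilibrium and damped iterates\\
$L$, $\lambda$ & Contraction constant of $\gF$ and damping factor\\
$M$ & $\partial\gF/\partial h$ at $h^*$\\
$U$, $U_t$ & $\partial\gF/\partial\theta$ at $h^*$ and at $h_t$\\
$B$, $B_t$ & $\partial\gF_\lambda/\partial h$ at $h^*$ and at $h_t$\\
$A^*$, $A_T$, $S_k$ & Exact Jacobian, unrolled Jacobian, truncated Neumann series\\
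$g$, $\hat g$ & Exact and phantom gradients\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorems}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ascent}}
\begin{proof}
Let $w=(I-M)^{-1}v\ne0$.
Then $g=Uw$ and $\hat g=A(I-M)w$, so \eqref{eq:condition} gives
\[
  \|\hat g-g\|<\smin\|w\|\le\|g\|.
\]
By Cauchy--Schwarz, $\langle\hat g,g\rangle\ge\|g\|\,(\|g\|-\|\hat g-g\|)>0$.
The last assertion follows from $\smin^2/\smax\le\smin$.
\end{proof}

\paragraph{Remark 2.}
The proof in \cite{geng} also uses $v\ne0$ and $\|Uw\|\ge\smin\|w\|$, and neither can be omitted.
If $v=0$, both gradients vanish.
If the only nonzero singular value of $U=(1\ \ 0)$ were taken as $\smin$, then $M=0$, $A=(1\ \ \tfrac12)$, and $v=(1,-4)^\top$ would satisfy the condition of \cite{geng} with $g=1$ and $\hat g=-1$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}
\begin{proof}
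The map $\gF_\lambda(\cdot,\theta)$ fixes $h^*$ and is Lipschitz with constant $\gamma=1-\lambda+\lambda L<1$.
Hence $h_t\to h^*$, and $B$ and all the $B_t$ have norm at most $\gamma$.

(i) Since $\lambda(I-M)=I-B$, we have $S_k(I-M)=I-B^k\to I$.
Multiply on the right by $(I-M)^{-1}$.

(ii) By continuity, $U_t\to U$ and $B_t\to B$; in particular, $C=\sup_t\|U_t\|$ is finite.
Reverse the order of summation in \eqref{eq:instances}:
\begin{equation}
  A_T=\sum_{j=0}^{T-1}\lambda\,U_{T-1-j}\underbrace{B_{T-j}\cdots B_{T-1}}_{j\text{ factors}}.
  \label{eq:reversed}
\end{equation}
The $j^{\text{th}}$ term has norm at most $C\gamma^j$, and for fixed $j$ it tends to $\lambda UB^j$ as $T\to\infty$.
So for each $k\ge1$, the sum of the first $k$ terms tends to $US_k$, and the sum of the others has norm at most $C\gamma^k/(1-\gamma)$.
Therefore
\[
  \limsup_{T\to\infty}\|A_T-A^*\|\le\|US_k-A^*\|+\frac{C\gamma^k}{1-\gamma}.
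\]
By (i), the right-hand side tends to $0$ as $k\to\infty$.
\end{proof}

\paragraph{Remark 3.}
The proof also covers the following variants of the hypotheses.
\begin{enumerate}
\item[(a)] \emph{Pointwise contraction.}
Part (i) uses only $\|M\|<1$.
For (ii), suppose that $\gF$ is continuously differentiable, has an equilibrium $h^*$, and satisfies $\|\partial\gF/\partial h\|<1$ at every point.
Let $L<1$ be the maximum of this norm on the closed ball with center $h^*$ and radius $\|h_0-h^*\|$.
By the mean value inequality, $\gF_\lambda(\cdot,\theta)$ is $\gamma$-Lipschitz on this ball and maps it into itself, so the proof applies there.

\item[(b)] \emph{Spectral radius.}
A footnote in \cite{geng} mentions the weaker condition $\rho(M)<1$, which implies $\rho(B)<1$.
Suppose that $\gF$ is continuously differentiable, $\rho(B)<1$, and $h_t\to h^*$.
Then $I-M=(I-B)/\lambda$ is invertible and $B^k\to0$, which gives (i).
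Choose $\gamma\in(\rho(B),1)$ and an induced matrix norm with $\|B\|_*<\gamma$.
Only finitely many $t$ have $\|B_t\|_*>\gamma$, so $K=\prod_t\max(1,\|B_t\|_*/\gamma)$ is finite and $\|B_{T-j}\cdots B_{T-1}\|_*\le K\gamma^j$.
By equivalence of norms, the terms of \eqref{eq:reversed} are again bounded by $C\gamma^j$ for some $C$, which gives (ii).

\item[(c)] \emph{Parameter-dependent initialization.}
If $h_0$ is a differentiable function of $\theta$, then $\partial h_T/\partial\theta$ gains the term $(\partial h_0/\partial\theta)B_0\cdots B_{T-1}$, which is $\gO(\gamma^T)$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:sgd}}
\begin{proof}
Write $d_n=\nabla\gR(\theta_n)$.
Almost surely, $\langle d_n,\hat g_n\rangle\ge\langle d_n,g_n\rangle-G\epsilon$ and $\|\hat g_n\|^2\le2\|g_n\|^2+2\epsilon^2$.
Thus \eqref{eq:smooth} gives
\[
  \eta_n\langle d_n,g_n\rangle\le\gR(\theta_n)-\gR(\theta_{n+1})+G\epsilon\,\eta_n+\ell\eta_n^2\left(\|g_n\|^2+\epsilon^2\right).
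\]
Sum over $n\le N$; the differences of $\gR$ add up to at most $\Delta$.
Conditioning on $\theta_n$ shows that $\E\langle d_n,g_n\rangle=\E\|d_n\|^2$ and $\E\|g_n\|^2\le G^2+s^2$.
Taking the expectation of the sum and dividing by $\sum_{n\le N}\eta_n$ therefore gives \eqref{eq:sgd}.
For the stated step sizes, $\sum_{n\le N}\eta_n\ge a\sqrt N$ and $\sum_{n\le N}\eta_n^2\le b^2(1+\log N)$, which gives the rate.
\end{proof}

\paragraph{Remark 4.}
The step size is written as $\eta_n=\gO(1/\sqrt n)$ in \cite{geng}.
The proof there also needs $\sum_{n\le N}\eta_n$ to be of order $\sqrt N$, and an upper bound on $\eta_n$ alone does not give the rate.
For example, take $\gR(\theta)=\sin\theta$, $\theta_1=0$, exact gradients, and $\eta_n=2^{-n}$.
Then $|\theta_n|<1$, so $|\gR'(\theta_n)|^2\ge\cos^2 1$ for all $n$.
Inequality \eqref{eq:sgd} itself holds for all positive step sizes.

\end{document}
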